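# Weak Bisimulations on Continuous-time Markov Decision Processes with Early Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which internal steps of a finite continuous-time Markov decision process (CTMDP) can be ignored when the scheduler is early, that is, keeps each choice until the chosen transition fires. The answer is a new weak bisimulation. A transition may be matched by a convex combination of transitions that are at least as fast, and speed is irrelevant only in states without a real choice. For history-dependent schedulers and the continuous semantics, this relation coincides with the equivalence induced by CSL\* without next operator. It is computable in polynomial time on rational models, and it determines exactly when uniformization preserves the logic. We then characterize equality of behaviour up to a time bound. Two states can be perfectly indistinguishable for an exponentially long time and differ afterwards, and the time-bounded relation is coNP-hard to decide.

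## 1 Introduction

In a continuous-time Markov chain (CTMC), steps inside an equivalence class cannot be observed. Weak bisimulation therefore compares only the rates into other classes, and it characterizes continuous stochastic logic (CSL) without next operator [2]. Song, Zhang and Godskesen [12] carried this idea over to CTMDPs. They call two states weakly bisimilar, written $\approx$, if they become strongly bisimilar after uniformization.

Their schedulers, however, are *early*: they choose only when a transition has just fired. An internal step, even a self-loop, is then an opportunity to change one's mind. This effect of uniformization is known [4, Sect. 3.1], and it makes $\approx$ unsound for the logic (Example 1). Strong bisimilarity is sound, but it is too fine already on CTMCs. So which internal steps matter? To our knowledge this question has not been studied.

The answer turns on another observation of [12]: strong bisimulation must not combine transitions of different rates. We show that weak bisimulation has to allow such combinations, but only of transitions at least as fast as the one being matched. Our contributions, all for finite CTMDPs and early schedulers, are as follows.

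1. We define *early weak bisimilarity*. For history-dependent schedulers and the continuous semantics, we prove it sound and complete for CSL\* without next operator.
2. For rational models, we compute it, and a smallest equivalent model, in polynomial time.
3. We characterize equality of behaviour up to time $T$. Agreement can last exponentially long before it fails, and deciding it is coNP-hard for $T=1$, with numbers in binary.
4. We determine exactly the CTMDPs on which uniformization preserves the logic of item 1.

**Related work.** Strong bisimulation for CTMDPs was shown to preserve CSL in [6]. The closest work is [12], which adds the combined transitions of [11] and introduces $\approx$ and CSL\*. Early and late scheduling are compared in [7,9,4]. The early uniformization of [4] preserves time-bounded reachability by adding states that record the pending choice. These transformations do not say which states of a given model are equivalent.

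Weak bisimulation for Markov automata [5] abstracts from instantaneous steps, but matches the total rates of timed steps. The relation of [1] merges timed steps, but retains only their expected duration.

Our proofs use two classical tools, chattering controls and the sequence form of strategies [13]. The hardness proof uses Yarotsky's sawtooth expansion of the square [14] and its linear relaxation, studied in [3]. The idea that a single parabola can make a linear problem hard goes back to [8].

**Organization of the paper.** Section 2 fixes the model and the logic. Section 3 treats early weak bisimilarity, and Section 4 its time-bounded variant. Section 5 compares it with the known relations, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Continuous-time Markov Decision Processes

**Definition 1 (CTMDP).** A CTMDP $\mathcal C$ consists of a finite set $S$ of states, a labelling $L:S\to2^{AP}$ and, for each $s\in S$, a finite non-empty set $\mathit{Steps}(s)$ of transitions $a=(\lambda_a,\mu_a)$. Here $\lambda_a>0$ is the rate of $a$, and $\mu_a$ is a distribution on $S$.

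We write $\Lambda$ for the largest rate. A CTMC has one transition per state. A CTMDP is *rational* if its rates and probabilities are rationals given in binary. States of different models are compared in their disjoint union.

### 2.2 Paths, Schedulers, and Uniformization

A chosen transition $a$ fires after an exponential delay of rate $\lambda_a$, and the next state is drawn from $\mu_a$. We write $\omega@t$ for the state of the path $\omega$ at time $t$.

A *scheduler* chooses a transition at time 0 and after each firing, self-loops included. Its choice is randomized and depends measurably on the previous states, transitions and sojourn times. It is *total time positional* (TTP) if it uses only the current state and the elapsed time.

Uniformization at a rate $E\ge\Lambda$ yields a CTMDP $\bar{\mathcal C}$ with states $\bar s$. It adds a self-loop of rate $E-\lambda_a$ to each transition $a$.

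We recall two relations from [12]. *Strong bisimilarity* $\sim$ is the largest label-preserving equivalence such that, for related states, each transition of one gives the classes the same probabilities as some convex combination of transitions of the other with the same rate. Further, $s\approx r$ means $\bar s\sim\bar r$.

### 2.3 The Logic

The syntax of $\mathrm{CSL}^*_{\setminus\mathsf X}$ is
$$\varphi::=\mathit{ap}\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathcal P_{\bowtie p}(\psi),\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\psi\,\mathsf U^I\psi,$$
where $\mathit{ap}\in AP$, $p\in[0,1]$, ${\bowtie}\in\{<,\le,\ge,>\}$, and $I\subseteq[0,\infty)$ is a closed interval. A state satisfies $\mathcal P_{\bowtie p}(\psi)$ if, under every scheduler, the probability of $\omega,0\models\psi$ is $\bowtie p$.

We use the continuous semantics. Thus $\omega,t\models\varphi$ iff $\omega@t\models\varphi$, and
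$$\omega,t\models\psi_1\mathsf U^I\psi_2\quad\text{iff}\quad\exists u\in I:\ \omega,t+u\models\psi_2\ \text{ and }\ \forall u'\in[0,u):\ \omega,t+u'\models\psi_1 .$$
These events are measurable. Indeed, by induction the truth value of $\psi$ changes only at jump times shifted by finitely many constants, so the time quantifiers can be made countable.

The fragment $\mathrm{CSL}^{\vee\mathsf U}$ has only the path formulas $\bigvee_i\varphi\,\mathsf U^{I_i}\varphi_i$, with a common left argument and bounded intervals. The equivalence induced by a logic $\mathcal L$ is written $\sim_{\mathcal L}$.

*Remark 1.* The default conventions of [12] are the pointwise semantics and TTP schedulers. Neither suits our question. Pointwise, $\mathit{true}\,\mathsf U^{[1,2]}\mathit{true}$ says that some transition fires during $[1,2]$, so it detects self-loops even in CTMCs. Under TTP schedulers, the full logic is not invariant under $\sim$: in [12, Example 7], giving $s_5$ and $s_6$ separate copies of $s_7$ raises the maximal probability from $1/2$ to $1$.

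## 3 Bisimilarity and $\mathrm{CSL}^*_{\setminus\mathsf X}$ Equivalence

### 3.1 Early Weak Bisimulation

We begin with two examples. The first shows that self-loops cannot simply be ignored.

*Example 1.* Let $s$ have two transitions of rate 1. The first leads to a goal $g$ or to a sink, each with probability $1/2$. The second leads to a state that moves to $g$ with rate 1. With $\theta$ time units left, they reach $g$ with probabilities
$$p_1(\theta)=\tfrac12(1-e^{-\theta}),\qquad p_2(\theta)=1-(1+\theta)e^{-\theta}.$$
For deadline 2, the optimum from $s$ is $p_2(2)$.

Now uniformize with $E=2$. From $\bar s$, always choosing the second transition again gives $p_2(2)$. With positive probability, however, a self-loop fires when $\theta\in(0,1)$ units are left. Switching for good to the first transition is then strictly better, since $e^\theta<1+2\theta$ gives $p_1(\theta)>p_2(\theta)$.

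So time-bounded reachability separates $s$ from $\bar s$, although $s\approx\bar s$. This holds in both semantics and for every class of schedulers containing TTP. It contradicts the soundness parts of Theorems 3 and 5 of [12], and part (i) of the conjecture in its Section 4.3. ∎

The second example shows that self-loops let a state imitate a transition that it does not have.

*Example 2.* Let $r$ have a transition $a_1$ of rate 2, leading to $g$ or back to $r$ with probability $1/2$ each, and a transition $a_2$ of rate 4 leading to $g$. Choose them initially with probabilities $2/3$ and $1/3$, and choose $a_2$ after a self-loop.

At time $t$ the process is waiting on $a_1$ with probability $\frac23e^{-2t}$, and on $a_2$ with probability $\frac13e^{-2t}$. The arrival time at $g$ thus has density $(\frac23\cdot1+\frac13\cdot4)e^{-2t}=2e^{-2t}$. This is exactly the behaviour of a single transition to $g$ of rate 2. ∎

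Let $\mathcal R$ be an equivalence on $S$. The *exit vector* of $a\in\mathit{Steps}(s)$ lists its rates into the other classes:
$$\rho_a=\big(\lambda_a\mu_a(D)\big)_{D\in S/\mathcal R,\ D\neq[s]} .$$

**Definition 2 (Early Weak Bisimulation).** An equivalence $\mathcal R$ is an early weak bisimulation if $s\,\mathcal R\,r$ implies that $L(s)=L(r)$ and that every $b\in\mathit{Steps}(s)$ satisfies at least one of
$$\rho_b\in\operatorname{conv}\{\rho_a\mid a\in\mathit{Steps}(r),\ \lambda_a\ge\lambda_b\},\tag{w1}$$
$$\rho_a=\rho_b\ \text{ for all }a\in\mathit{Steps}(r).\tag{w2}$$
The largest such relation is early weak bisimilarity, written $\approx_e$.

Example 2 is an instance of (w1). Condition (w2) covers states in which there is nothing to reconsider. Our main result says that there are no other ways to match a transition.

**Theorem 1.** *On every CTMDP,*
$$\approx_e\ =\ \sim_{\mathrm{CSL}^*_{\setminus\mathsf X}}\ =\ \sim_{\mathrm{CSL}^{\vee\mathsf U}} .$$
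*The last relation is unchanged if $\mathcal P$ ranges over any class of schedulers containing the TTP schedulers.*

### 3.2 Computing Early Weak Bisimilarity

Condition (w1) is a linear program, so partition refinement applies.

**Theorem 2.** *On rational CTMDPs, $\approx_e$ is computable in polynomial time. Given a state $s_0$, one can also compute in polynomial time a CTMDP that has both the fewest states and the fewest transitions among all CTMDPs with a state $\approx_e$-equivalent to $s_0$.*

## 4 Time-bounded Bisimilarity

### 4.1 Time-bounded Weak Bisimulation

Why are slower transitions excluded from (w1)? Suppose that $r$ imitates $b$, and let $e^{-\lambda_bt}x_a(t)$ be the probability that at time $t$ the imitation is still running and is committed to $a$. Commitments to $a$ expire at rate $\lambda_a$, so this probability cannot decay faster than that. If $a$ is slower than $b$, its weight $x_a(t)$ must therefore grow exponentially. This is impossible forever, but possible for a while.

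**Definition 3 ($T$-bisimulation).** For $0<T<\infty$, a $T$-bisimulation is defined as in Definition 2, with (w1) replaced by the following condition.

**(w1$_T$)** There are functions $x_a:[0,T]\to[0,1]$, for $a\in\mathit{Steps}(r)$, such that each $e^{(\lambda_a-\lambda_b)t}x_a(t)$ is non-decreasing and, for all $t$,
$$\sum_ax_a(t)=1,\qquad\sum_ax_a(t)\rho_a=\rho_b .$$

The largest $T$-bisimulation is written $\approx_T$. An $\infty$-bisimulation is an early weak bisimulation.

Let $\mathit{Laws}^T_{\mathcal R}(s)$ be the set of distributions of the process $([\omega@t]_{\mathcal R})_{t\le T}$ started in $s$, as the scheduler varies. The *horizon* of a path formula is 0 for a state formula, is the maximum over the arguments for a Boolean operator, and is that maximum plus $\sup I$ for $\mathsf U^I$.

**Theorem 3.** *Let $0<T\le\infty$. A label-preserving equivalence $\mathcal R$ is a $T$-bisimulation iff $\mathit{Laws}^T_{\mathcal R}(s)=\mathit{Laws}^T_{\mathcal R}(r)$ whenever $s\,\mathcal R\,r$. Consequently, if $s\approx_Tr$, then $s$ and $r$ agree on all $\mathrm{CSL}^*_{\setminus\mathsf X}$ formulas whose path formulas have horizon at most $T$.*

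On CTMCs, $\approx_T$ does not depend on $T$. On CTMDPs it can change at a sharp threshold.

*Example 3.* Let $\delta>0$. Take equally labelled states $s,r$ and an absorbing state $g$ with another label. Write $(\lambda,\rho)$ for a transition that moves to $g$ with rate $\rho$ and loops with rate $\lambda-\rho$. Both $s$ and $r$ have the transitions
$$(8,8),\qquad(8+5\delta,4),\qquad(8+5\delta,0),$$
and $s$ also has $b=(8+\delta,5)$. We claim that $s\approx_Tr$ iff $T\le(\ln2)/\delta$.

The weights matching $b$ must have the form $x,\ \frac54-2x,\ x-\frac14$. If $e^{\delta T}\le2$, then $x(t)=e^{\delta t}/4$ satisfies (w1$_T$).

Conversely, (w1$_T$) gives $x(0)\ge1/4$, and hence $x(t)\ge e^{\delta t}/4$. Almost everywhere it also gives $x'\ge\delta x$ and $2x'\le4\delta(\frac54-2x)$, so $x\le1/2$. Therefore $e^{\delta T}\le2$.

By Theorems 1 and 3, some formula separates $s$ from $r$, but none with horizons at most $(\ln 2)/\delta$ does. ∎

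With $\delta=2^{-n}$, this threshold is exponential in the size of the model. The growth cannot be worse than exponential.

**Theorem 4.** *There is a polynomial $p$ such that $\approx_T\ =\ \approx_e$ on every rational CTMDP of size $n$, for all $T\ge2^{p(n)}$.*

### 4.2 Deciding Time-bounded Bisimilarity

Without a time bound, constant weights suffice. With a time bound, the weights can be forced to sweep through exponentially many configurations. So, unless P = NP, bounding time makes the problem harder.

**Theorem 5.** *It is coNP-hard to decide whether $s\approx_1r$ in a rational CTMDP, even if all states other than $s$ and $r$ are absorbing.*

## 5 Relation to Uniformization and CTMCs

**Theorem 6.**

1. *We have $\sim\ \subseteq\ \approx_e\ \subseteq\ \approx$. All three coincide if all rates are equal. On CTMCs, $\approx_e$ is the weak bisimilarity of [2].*
2. *Let $\bar{\mathcal C}$ have rate $E$, and take exit vectors with respect to $\approx$. The following are equivalent.*
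   - *Every state $s$ satisfies the same $\mathrm{CSL}^*_{\setminus\mathsf X}$ formulas as $\bar s$.*
   - *In every state, either all exit vectors are equal, or each is a convex combination of the exit vectors of that state's transitions of rate $E$.*

Both inclusions are strict in general, the first already on CTMCs and the second by Example 1. For $E>\Lambda$, part 2 says that uniformization preserves the logic only if all non-determinism disappears in the quotient.

## 6 Conclusion and Future Work

For early schedulers, an internal step matters only through the opportunity it gives to choose again. Conditions (w1) and (w2) account for this exactly, and they yield a complete logical characterization and efficient minimization.

We have no upper bound to match Theorem 5, and do not know whether $\approx_T$ is decidable for rational $T$. We have also proved only soundness of $\approx_T$ for formulas of bounded horizon; its completeness in Theorem 3 concerns laws. The corresponding simulation preorder remains to be studied.

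## A Proofs of Section 3

We treat finite and infinite horizons together, and use two standard facts.

*Dynamic programming.* Consider a bounded measurable payoff determined by the path up to a finite time $T$. Conditioning on the next firing gives a Bellman operator, which contracts the supremum norm by the factor $1-e^{-\Lambda T}$. Its unique bounded measurable fixed point is the optimal value, and always choosing a maximizing transition is optimal.

*Chattering.* Every measurable $\theta:[0,T]\to[0,1]$ is a weak\* limit in $L^\infty$ of indicators of finite unions of closed intervals. To see this, cut $[0,T]$ into $n$ equal cells, and take in each cell an interval whose length is the integral of $\theta$ over that cell.

### A.1 Leaving One Class

An *action* is a pair $a=(\lambda_a,\rho_a)$ with $0<\lambda_a\le\Lambda$, $\rho_a\in\mathbb R^k_{\ge0}$ and $\sigma_a:=\lambda_a-|\rho_a|\ge0$, where $|\rho_a|$ is the sum of the entries. Put $\hat\rho_a=(1,\rho_a)$. Given $\mathcal R$, the transitions of a state $s$ yield a set of actions $A(s)$.

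A finite non-empty set $A$ of actions *$T$-matches* $b$ if (w1$_T$) or (w2) holds with $A$ in place of $\mathit{Steps}(r)$. Two sets $T$-match each other if each $T$-matches all actions of the other. Matching is preserved when $T$ decreases, and (w1) implies (w1$_T$) by taking constant weights.

A *test* of length $T<\infty$ is a pair $(f,c)$, where $f:[0,T]\to\mathbb R^k$ is bounded and measurable and $c\in\mathbb R$. It pays $f_D(t)$ for leaving to the class $D$ at time $t$, and $c$ for not leaving. Define
$$W_aV(t)=e^{-\lambda_a(T-t)}c+\int_t^Te^{-\lambda_a(u-t)}\big(\sigma_aV(u)+\rho_a\cdot f(u)\big)\,du .$$
The operator $\max_{a\in A}W_a$ is a monotone contraction. Its fixed point $V_A$ is Lipschitz, with $V_A(T)=c$.

For bounded measurable $V$ we have $|V-V_A|(t)\le|V-\max_aW_aV|(t)+\Lambda\int_t^T|V-V_A|$. Gronwall's inequality gives
$$\|V-V_A\|_1\le e^{\Lambda T}\,\big\|V-\max_{a\in A}W_aV\big\|_1 .\tag{1}$$
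In particular, if $f_n\to f$ weak\* and $c$ is fixed, then the corresponding fixed points converge in $L^1$. Indeed, the residual of $V_A$ in the equation for $f_n$ tends to 0 pointwise and boundedly.

If $V$ is Lipschitz and $V(T)=c$, integration by parts gives, for every action $a$,
$$G_a(t):=V(t)-W_aV(t)=\int_t^Te^{-\lambda_a(u-t)}\hat\rho_a\cdot h(u)\,du,\qquad h=(-V',\,V\mathbf 1-f).\tag{2}$$
Every bounded measurable $h=(h_0,\dots,h_k)$ arises in this way: take $c=0$, $V(t)=\int_t^Th_0$ and $f_i=V-h_i$.

**Lemma 1.** *$A$ $T$-matches $b$ iff $W_bV_A\le V_A$ for all tests of length $T$. Hence $A$ and $B$ $T$-match each other iff $V_A=V_B$ for all tests of length $T$.*

*Proof.* The second claim follows from the first, because $\max_{b\in B}W_bV_A\le V_A$ implies $V_B\le V_A$ by monotone iteration.

*Matching implies the inequality.* Under (w2), let $V$ solve $V'=\rho_b\cdot(V\mathbf 1-f)$ with $V(T)=c$. By (2), $G_a=0$ for all $a\in A\cup\{b\}$. So $V=V_A=W_bV_A$.

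Under (w1$_T$), apply (2) to $V=V_A$, so that $G_a\ge0$ for $a\in A$. There are finite non-negative measures $\nu_a$ with $e^{(\lambda_a-\lambda_b)u}x_a(u)=\nu_a([0,u])$ almost everywhere. By Fubini's theorem,
$$\begin{aligned}G_b(t)&=\sum_{a\in A}\int_0^{T-t}\nu_a([0,u])\,e^{-\lambda_au}\hat\rho_a\cdot h(t+u)\,du\\&=\sum_{a\in A}\int_{[0,T-t]}e^{-\lambda_aw}G_a(t+w)\,\nu_a(dw)\ \ge0 .\end{aligned}$$

*Failure to match yields a test.* Suppose that $A$ does not $T$-match $b$. If all actions in $A$ have the same exit vector $\rho$, then $\rho\ne\rho_b$. Choose a constant $h$ with $(1,\rho)\cdot h=0>\hat\rho_b\cdot h$. By (2), the corresponding $V$ equals $V_A$, and $G_b(0)<0$, as required.

So assume that $A$ has two different exit vectors. We first find $h$ with $G_a\ge0$ for all $a\in A$ and $G_b(0)<0$. We then perturb $h$ so that $\min_{a\in A}G_a$ nearly vanishes, which makes $V$ nearly equal to $V_A$.

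*Step 1: separation.* In $L^1([0,T];\mathbb R^{k+1})$, consider the convex cone of functions
$$u\mapsto\sum_{a\in A}z_a(u)e^{-\lambda_au}\hat\rho_a,\qquad z_a\ge0\text{ non-decreasing}.$$
We claim that $e^{-\lambda_bu}\hat\rho_b$ is not in its closure. Otherwise some sequence in the cone converges to this function in $L^1$ and almost everywhere. The first coordinate bounds the integrals of the $z_a$, so by monotonicity they are uniformly bounded on compact subsets of $[0,T)$. Helly's selection theorem gives non-decreasing limits $z_a$ with
$$\sum_az_a(u)e^{-\lambda_au}\hat\rho_a=e^{-\lambda_bu}\hat\rho_b$$
almost everywhere. Taking right limits on $[0,T)$ and left limits at $T$ makes this hold everywhere. Then $x_a(u)=e^{(\lambda_b-\lambda_a)u}z_a(u)$ satisfies (w1$_T$), a contradiction.

By the Hahn–Banach theorem, some $h\in L^\infty$ pairs non-negatively with the cone and negatively with $e^{-\lambda_bu}\hat\rho_b$. Taking $z_a=1_{[t,T]}$ for a single $a$ shows that the functions in (2) satisfy
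$$G_a(t)\ge0\quad(a\in A,\ t\in[0,T]),\qquad G_b(0)<0 .$$

*Step 2: chattering.* As $A$ has two different exit vectors, there is $\kappa\in\mathbb R^{k+1}$ such that $\kappa_a:=\hat\rho_a\cdot\kappa$ takes both signs on $A$. With minima over $a\in A$, put
$$\alpha_+=\min_{\kappa_a<0}\frac{G_a}{-\kappa_a}\ge0,\qquad\alpha_-=-\min_{\kappa_a>0}\frac{G_a}{\kappa_a}\le0 .$$
Both functions satisfy $\min_{a\in A}(G_a+\kappa_a\alpha_\pm)=0$.

Choose a measurable $\theta$ with values in $[0,1]$ and $\theta\alpha_++(1-\theta)\alpha_-=0$, and indicators $\chi_n\to\theta$ weak\*. Then $\beta_n=\chi_n\alpha_++(1-\chi_n)\alpha_-$ tends to 0 weak\*. Choose smooth $\alpha_n$ with compact support in $(0,T)$ and $\|\alpha_n-\beta_n\|_1\to0$.

Let the $n$-th test and the function $V^n$ correspond to $h-\alpha_n'\kappa$. For $a\in A\cup\{b\}$, the functions in (2) become
$$G^n_a(t)=G_a(t)+\kappa_a\alpha_n(t)-\kappa_a\lambda_a\int_t^Te^{-\lambda_a(u-t)}\alpha_n(u)\,du .$$
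The integral tends to 0 pointwise and boundedly. Hence $\|\min_{a\in A}G_a^n\|_1\to0$ and $G_a^n(0)\to G_a(0)$.

Let $V_A^n$ be the fixed point for the $n$-th test. By (1), $\|V^n-V_A^n\|_1\to0$. So $W_aV^n(0)-W_aV_A^n(0)\to0$ for all $a\in A\cup\{b\}$, where $W_a$ refers to that test. Since $V_A^n=\max_{a\in A}W_aV_A^n$, we obtain
$$W_bV_A^n(0)-V_A^n(0)\ \longrightarrow\ \min_{a\in A}G_a(0)-G_b(0)>0 .\qquad∎$$

**Lemma 2.** *Suppose that (w1$_T$) holds for $A$ and $b$, but (w1) fails. Call $a\in A$ slow if $\lambda_a<\lambda_b$. Let $\delta$ be the least value of $\lambda_b-\lambda_a$ over slow actions, and $\gamma$ the least total weight of slow actions in a convex combination representing $\rho_b$. Then $\gamma>0$ and $T\le\ln(1/\gamma)/\delta$.*

*Proof.* These convex combinations form a non-empty compact set. Each uses a slow action, since (w1) fails, so $\gamma>0$. Moreover,
$$1\ge\sum_{a\text{ slow}}x_a(T)\ge e^{\delta T}\sum_{a\text{ slow}}x_a(0)\ge e^{\delta T}\gamma .\qquad∎$$

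Thus matching in the sense of Definition 2, which we call $\infty$-matching, is the same as $T$-matching for all finite $T$.

### A.2 From One Class to Whole Paths

**Lemma 3.** *If $\mathcal R$ is a $T$-bisimulation, $0<T\le\infty$, and $s\,\mathcal R\,r$, then $\mathit{Laws}^T_{\mathcal R}(s)=\mathit{Laws}^T_{\mathcal R}(r)$.*

*Proof. Step 1: optimal values agree.* Let $T$ be finite, and let $F$ be a bounded measurable function of the class process on $[0,T]$. A *class history* $\eta$ is a trajectory of this process on some $[0,t]$. Let $\eta_{u,D}$ extend $\eta$ constantly up to time $u$, with value $D$ at $u$.

For a state $q$ in the last class $C$ of $\eta$, the Bellman equation is
$$v(\eta,q)=\max_{a\in\mathit{Steps}(q)}\Big(e^{-\lambda_a(T-t)}F(\eta_{T,C})+\int_t^T\lambda_ae^{-\lambda_a(u-t)}\sum_{q'}\mu_a(q')\,v(\eta_{u,[q']},q')\,du\Big).\tag{3}$$
Choose a representative $q_C$ of each class $C$. Let $\tilde v(\eta)$ be the fixed point of the contraction obtained from (3) by dropping the second argument of $v$ and maximizing over $\mathit{Steps}(q_C)$.

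Fix $\eta$, and consider on $[t,T]$ the test $f_D(u)=\tilde v(\eta_{u,D})$, $c=F(\eta_{T,C})$. The function $u\mapsto\tilde v(\eta_{u,C})$ satisfies the equation of $V_{A(q_C)}$ for this test. By Lemma 1, it equals $V_{A(q)}$ for every $q\in C$. Evaluating at $u=t$ shows that $(\eta,q)\mapsto\tilde v(\eta)$ solves (3). By uniqueness, $s$ and $r$ have the same maximal expectation of $F$.

*Step 2: compactness.* We describe a scheduler from $r$ in sequence form. For each word $w=s_0a_0\cdots s_na_n$ with $s_0=r$ and $a_i\in\mathit{Steps}(s_i)$, let $p_w(t_0,\dots,t_{n-1})\in[0,1]$ be the product of the probabilities with which it chooses $a_0,\dots,a_n$, given these states and sojourn times. Then
$$\sum_ap_{ra}=1,\qquad\sum_ap_{wqa}(t_0,\dots,t_n)=p_w(t_0,\dots,t_{n-1}).$$
Conversely, every family satisfying these equations almost everywhere comes from a scheduler, namely the one choosing $a$ with probability proportional to $p_{wqa}$. These families form a convex set $\Pi$, which is compact in the product of the weak\* topologies.

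For $F$ as in Step 1, split its expectation according to the firings up to time $T$. This writes it as $\sum_w\int p_wk_w$, with kernels $k_w$ that do not depend on the scheduler. If each state has at most $m$ transitions, then
$$\sum_w\|k_w\|_1\le\|F\|_\infty\sum_nm^{n+1}(\Lambda T)^n/n!<\infty .$$
So the expectation of $F$ is affine and continuous on $\Pi$.

Now allow $T=\infty$, and fix a scheduler from $s$. Let $F_1,\dots,F_j$ be bounded measurable functions of the class process up to a finite time at most $T$. Their expectation vectors from $r$ form a compact convex subset of $\mathbb R^j$. It contains the vector obtained from $s$, since otherwise a separating linear combination of the $F_i$ would contradict Step 1.

By the finite intersection property, one element of $\Pi$ gives the required expectation for all such functions at once. These expectations determine the law. The reverse inclusion is symmetric. ∎

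### A.3 Proof of Theorem 1

*Soundness.* Let $\mathcal R$ be an early weak bisimulation. By induction, every state formula defines a union of classes. In the case of $\mathcal P_{\bowtie p}(\psi)$, the induction hypothesis makes $\psi$ an event of the class process, and Lemma 3 applies. Hence
$$\mathcal R\ \subseteq\ \sim_{\mathrm{CSL}^*_{\setminus\mathsf X}}\ \subseteq\ \sim_{\mathrm{CSL}^{\vee\mathsf U}} .$$

*Completeness.* We show that $\mathcal R=\ \sim_{\mathrm{CSL}^{\vee\mathsf U}}$ is an early weak bisimulation. It preserves labels. Since $S$ is finite, each class $C$ is defined by a formula $\varphi_C$ of the fragment.

Fix a class $C$ and a test. For $q\in C$, let $v_q(t)$ be the maximal expected payoff of the test when starting in $q$ at time $t$, where leaving means first leaving $C$. The Bellman equation gives:

$(*)$ If $v_q$ is the same function for all $q\in C$, then it equals $V_{A(q)}$ for all $q\in C$.

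Let $s,r\in C$, $A=A(s)$ and $B=A(r)$. By Lemmas 1 and 2, it suffices to prove $V_A=V_B$ for all tests.

First let $c=0$, and let each $f_D$ be the indicator of a finite union of closed intervals $I$. Then $v_q(t)$ is the maximal probability from $q$ of
$$\bigvee_{D\ne C}\ \bigvee_I\ \varphi_C\,\mathsf U^{(I-t)\cap[0,\infty)}\varphi_D ,$$
with empty intervals omitted. This does not depend on $q\in C$, so $V_A=V_B$ by $(*)$. By chattering and (1), the equality extends to all $f$ with values in $[0,1]^k$, still with $c=0$.

If all exit vectors in $A$ vanish, the test $f=\mathbf 1$, $c=0$ gives $V_B=V_A=0$. Then all exit vectors in $B$ vanish too, and (w2) holds in both directions. By symmetry, we may thus assume that both sets contain a non-zero exit vector.

Now let $f$ and $c$ take values in $[0,1]$. For $T'>T$, form a test of length $T'$ with terminal payoff 0 by extending $f$ with $c\mathbf 1$ on $(T,T']$. Denote its operators by $W'_a$. By the above, $A$ and $B$ have the same fixed point $U$ for it. If $a_0\in A$ has $\rho_{a_0}\ne0$, then
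$$c\big(1-e^{-|\rho_{a_0}|(T'-t)}\big)\le U(t)\le c\qquad(T\le t\le T'),$$
since on this interval the left side is the fixed point of $W'_{a_0}$, and $W'_ac\le c$ for all $a$.

By dominated convergence, $W'_aU(T)\to c$ for every $a\in A\cup B$ as $T'\to\infty$. For $t\le T$,
$$W'_aU(t)-W_aU(t)=e^{-\lambda_a(T-t)}\big(W'_aU(T)-c\big).$$
So, by (1), the restriction of $U$ to $[0,T]$ converges in $L^1$ both to $V_A$ and to $V_B$ for the test $(f,c)$. Hence these are equal.

Finally, applying an increasing affine map to all payoffs applies the same map to the fixed points. This covers all tests.

*TTP schedulers.* Consider $\bigvee_i\varphi\,\mathsf U^{I_i}\varphi_i$ at a firing at time $t$. Either the past has already decided it, and every choice is optimal, or it remains to satisfy the same formula with its intervals shifted by $t$. So maximizing and minimizing choices can be taken to depend only on $t$ and the current state. Both extreme probabilities are therefore attained by TTP schedulers, and they determine the truth of $\mathcal P_{\bowtie p}$. ∎

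### A.4 Proof of Theorem 2

Let $0<T\le\infty$. For an equivalence $\mathcal R$, let $\Phi(\mathcal R)$ consist of the pairs in $\mathcal R$ whose action sets $T$-match each other. By Lemmas 1 and 2, this is an equivalence.

Every $T$-bisimulation $\mathcal Q\subseteq\mathcal R$ is contained in $\Phi(\mathcal R)$. Indeed, within a $\mathcal Q$-class, one linear map takes the exit vectors for $\mathcal Q$ to those for $\mathcal R$, and linear maps preserve matching.

So iterating $\Phi$ from equality of labels reaches the largest $T$-bisimulation within $|S|$ rounds. In particular, that relation exists. For $T=\infty$, each round solves polynomially many linear programs of polynomial size.

For minimization, take $\mathcal R=\ \approx_e$ and put
$$P_s(\theta)=\operatorname{conv}\{\rho_a\mid a\in\mathit{Steps}(s),\ \lambda_a\ge\theta\}.$$
Related states have the same $P_s(0)$. If this polytope is a point, keep one action for the class.

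Otherwise (w2) never applies in the class, so its states have the same $P_s(\theta)$ for every $\theta$. Keep the pairs $(\lambda,\rho)$ such that $\rho$ is a vertex of $P_s(\lambda)$ and lies in no $P_s(\theta)$ with $\theta>\lambda$. Every state with these polytopes must have all these actions. By downward induction on the rates, these actions also generate all the polytopes. They can be found by linear programming.

Build a CTMDP on the classes reachable from $[s_0]$, realizing each kept action $a$ with a self-loop of rate $\sigma_a$. Relating each class to its members gives an early weak bisimulation.

For minimality, work in the disjoint union with any competing model. By Theorem 1, $\approx_e$ on the union restricts to $\approx_e$ on each part. The polytope $P_s(0)$ determines which other classes a state can enter in one step, so the competitor has a state in every class reachable from $[s_0]$. That state has at least as many transitions as we kept. ∎

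## B Proofs of Section 4

### B.1 Proof of Theorem 3

One direction is Lemma 3. Conversely, suppose that related states have the same laws up to time $T$. For any test of finite length at most $T$, the value $v_q(t)$ of Section A.3 is determined by these laws. By $(*)$ and Lemma 1, together with Lemma 2 if $T=\infty$, the relation is a $T$-bisimulation.

A path formula of horizon at most $T$ depends only on the path on $[0,T]$. So the last claim follows by the induction used for soundness in Theorem 1. ∎

### B.2 Proof of Theorem 4

In Lemma 2, $\delta$ is a positive difference of input rates, and $\gamma$ is the positive optimum of a rational linear program of polynomial size. Both are at least $2^{-\mathrm{poly}(n)}$, uniformly over all equivalences, states and transitions. So (w1$_T$) and (w1) coincide once $T\ge2^{p(n)}$, for a suitable polynomial $p$. ∎

### B.3 Proof of Theorem 5

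Given a graph with vertices $1,\dots,n$ and edge set $\mathcal E$, and an integer $B$, it is coNP-hard to decide whether every cut has at most $B$ edges [10]. We express this property as the existence of a curve, and then encode that curve by (w1$_1$).

*Step 1: a linear system.* Choose the least integers $m,N$ with
$$2^m\ge8(|\mathcal E|+1),\qquad3(nm+1)2^{nm-N}\le2^{-m},$$
and put $\varepsilon=4^{-N}$. Compute rationals $e_1\in[e,e+\varepsilon]$ and $e_2\in[e^2,e^2+\varepsilon]$. Let $\tau(w)=|2w-1|$.

The variables are $y_1,y_2,w_1,\dots,w_N$, and $z_{pq}$ for $pq\in\mathcal E$. Abbreviate $w_0=(y_1-1)/2$. Consider the following system, in which each bound on an absolute value stands for two linear inequalities:
$$\begin{aligned}&1\le y_1\le e_1,\qquad y_2\le e_2,\\&\tau(w_{i-1})\le w_i\le1\quad(1\le i\le N),\\&\textstyle\sum_{i=1}^N4^{-i}(w_i-1)\le\frac14(y_2-4y_1+3)+\varepsilon,\\&|w_{pm}-w_{qm}|\le z_{pq}\quad(pq\in\mathcal E),\qquad\textstyle\sum_{pq\in\mathcal E}z_{pq}\le B .\end{aligned}\tag{4}$$
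Here the indices $pm$ and $qm$ are products. Note that $w_0^2-w_0=\frac14(y_1^2-4y_1+3)$. Since $\tau(w)^2=4(w^2-w)+1$, telescoping gives, for all real $w_i$,
$$\sum_{i=1}^N4^{-i}\big(w_i^2-\tau(w_{i-1})^2\big)=\sum_{i=1}^N4^{-i}(w_i-1)-(w_0^2-w_0)+\varepsilon(w_N^2-w_N).\tag{5}$$

The *ideal curve* on $[0,1]$ is given by
$$y_1=e^t,\qquad y_2=e^{2t},\qquad w_i=\tau^i(w_0),\qquad z_{pq}=|w_{pm}-w_{qm}| .$$
We define affine functions $\ell_j$ of the variables, with growth rates $\kappa_j$, as follows.

- $\ell_1=y_1$ with $\kappa_1=1$, and $\ell_2=y_2$ with $\kappa_2=2$.
- For each inequality of (4), its slack plus $\varepsilon$, with growth rate $-K$.
- $\ell_0=Z-\sum_{j\ge1}\ell_j$, with $\kappa_0=-K$.

The positive integer $Z$ is chosen so that $\ell_0\ge1$ on the ideal curve. The integer $K$ is chosen so that every $\ell_j$ is $K\varepsilon$-Lipschitz along that curve. Its coordinates are bounded by $e^2$ and are $2^{O(N)}$-Lipschitz, so $Z$ and $K$ can be computed with polynomially many bits.

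Call a curve on $[0,1]$ *admissible* if every $e^{-\kappa_jt}\ell_j$ is non-negative and non-decreasing along it.

*Step 2: if all cuts have size at most $B$, the ideal curve is admissible.* On this curve all $w_i$ lie in $[0,1]$, and the first two lines of (4) are clear. The third follows from (5), whose left side vanishes. The fourth holds because the convex function $\sum_{pq}|\xi_p-\xi_q|$ attains its maximum over $[0,1]^n$ at a vertex, where it is the size of a cut.

So each $\ell_j$ with growth rate $-K$ is at least $\varepsilon$, and hence satisfies $\ell_j'+K\ell_j\ge0$ almost everywhere. The functions $e^{-t}\ell_1$ and $e^{-2t}\ell_2$ are constant.

*Step 3: if some curve is admissible, all cuts have size at most $B$.* Such a curve violates each inequality of (4) by at most $\varepsilon$. The growth conditions on $y_1$ and $y_2$, with the bounds at times 0 and 1, give
$$(1-\varepsilon)e^t\le y_1\le e^t+2\varepsilon,\qquad y_2\le e^{2t}+2\varepsilon .$$
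Thus $|y_1-e^t|\le3\varepsilon$ and $y_2\le y_1^2+17\varepsilon$. All $w_i$ lie in $[-\varepsilon,1+\varepsilon]$. By the third line of (4), the right side of (5) is therefore at most $\frac{17}4\varepsilon+2\varepsilon+\varepsilon\le8\varepsilon$.

Put $d_i=w_i-\tau(w_{i-1})\ge-\varepsilon$. Since $0\le\tau(w_{i-1})\le3/2$,
$$w_i^2-\tau(w_{i-1})^2=d_i^2+2\tau(w_{i-1})d_i\ge d_i^2-3\varepsilon .$$
Hence $\sum_i4^{-i}d_i^2\le9\varepsilon$, and so $|d_i|\le3\cdot2^{i-N}$. Let $w^*=(e^t-1)/2$. As $\tau$ is 2-Lipschitz, induction gives
$$|w_i-\tau^i(w^*)|\le3(i+1)2^{i-N}\le2^{-m}\qquad(0\le i\le nm).$$

Fix a cut $\beta\in\{0,1\}^n$. The map $\tau^m$ sends each of $[0,2^{-m}]$ and $[1-2^{-m},1]$ onto $[0,1]$. Choosing preimages backwards, we find $w^*\in[0,2^{-m}]$ with $|\tau^{pm}(w^*)-\beta_p|\le2^{-m}$ for all $p$.

At the time $t=\ln(1+2w^*)\in[0,1]$ we then have $|w_{pm}-\beta_p|\le2^{1-m}$ for all $p$. By the last line of (4), the size of the cut is at most
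$$B+(|\mathcal E|+1)\varepsilon+|\mathcal E|\,2^{2-m}<B+1 .$$

*Step 4: the CTMDP.* As the variables range over the reals, the vectors $x=(\ell_j/Z)_j$ form a rational affine subspace of the hyperplane $\sum_jx_j=1$. It is a proper subspace, because there are more functions $\ell_j$ with $j\ge1$ than variables. By Gaussian elimination, write it as
$$\{x\mid\textstyle\sum_jx_j=1,\ Mx=0\},$$
where $M\ne0$ has $k$ rows, entries in $[-1,1]$, and columns $M_j$. Define actions
$$b=(2k+2,\ \mathbf 1),\qquad a_j=(2k+2-\kappa_j,\ \mathbf 1+M_j).$$
They are legitimate, since each exit vector is non-negative with sum at most $2k$, and each rate is at least $2k$.

Take $k$ absorbing states with distinct labels, one for each coordinate, and states $s,r$ sharing a further label. Give $r$ the actions $a_j$, and give $s$ these actions and $b$. The remaining rate of each action is a self-loop.

Since $M\ne0$, (w2) fails for $b$. So $s\approx_1r$ iff $b$ satisfies (w1$_1$). Repetitions among the $a_j$ are harmless, as their weights can be added. Condition (w1$_1$) asks for a curve in the affine subspace along which each $e^{-\kappa_jt}x_j(t)$ is non-negative and non-decreasing. Such a curve exists iff an admissible curve does. By Steps 2 and 3, $s\approx_1r$ iff every cut has at most $B$ edges. ∎

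## C Proofs of Section 5

### C.1 Proof of Theorem 6

Uniformization does not change exit vectors. At the common rate $E$, an exit vector determines the probabilities of all classes, affinely and injectively. So $\approx$ is the largest label-preserving equivalence whose related states have the same polytope $P_s(0)$.

*Part 1.* A strong bisimulation satisfies (w1), and an early weak bisimulation relates only states with the same $P_s(0)$. This gives the inclusions. If all rates equal $E$, then $\bar{\mathcal C}=\mathcal C$, so $\sim\ =\ \approx$. On CTMCs, Definition 2 requires exactly equal labels and equal exit vectors, which is the definition in [2].

*Part 2.* By Theorem 1, the first condition says that $s\approx_e\bar s$ for all $s$.

Suppose that the second condition holds. On the disjoint union, take the classes $C\cup\bar C$ for $C\in S/{\approx}$. All states of such a class have the same polytope $P_s(0)$. If it is a point, (w2) holds. Otherwise every state of the class generates it with transitions of rate $E$, and (w1) holds. So $s\approx_e\bar s$ for all $s$.

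Conversely, suppose that $s\approx_e\bar s$ for all $s$. On $\bar{\mathcal C}$ we have $\approx_e\ =\ \sim$ by part 1, so the classes of $\approx_e$ on the union are these same sets $C\cup\bar C$. Each exit vector of $s$ belongs to a transition of $\bar s$ of rate $E$, which $s$ must match. Conditions (w2) and (w1) give the two stated alternatives. ∎
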